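# Coding With Two-Sided Increased Partial Side Information: An Unbounded Gap for Channels and an Exact Solution for Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(S_1,S_2)$ be memoryless side information over finite alphabets, with $S_1$ known to the encoder and $S_2$ to the decoder. One helper describes $S_1$ to the decoder at rate $R_1'$, while another describes $S_2$ to the encoder at rate $R_2'$. Shirazi, Basher and Permuter gave achievability bounds for channel coding and for source coding in this setting, and left both problems open. We show that the two bounds behave in opposite ways.

For any positive $R_1',R_2',\eta$ and any fixed $k$, we construct a channel whose capacity is at least $R_1'-\eta$, although their bound is at most $\eta$, even with time sharing and on blocks of $k$ letters. These channels satisfy $R_2'\ge H(S_2|S_1)$, and under this condition we prove that the gap never exceeds $R_1'$. The ratio of the capacity to the bound is also unbounded when $S_2$ is a fair bit independent of $S_1$. For source coding, we prove that their bound becomes exact once time sharing is added, and that without time sharing it can be too large by an unbounded factor.

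**Index Terms:** Channel capacity, duality, Gelfand-Pinsker coding, interference alignment, partial side information, rate-distortion, Wyner-Ziv coding.

## I. Introduction

This paper studies the two open problems that conclude the work of Shirazi, Basher and Permuter [1, Section VII]. Following [1], we call $S_1$ the encoder's side information (ESI) and $S_2$ the decoder's side information (DSI). In both problems, each user also receives a rate-limited description of the other's side information. Helper 1 produces the description of the ESI and Helper 2 that of the DSI. Each helper sees only the sequence that it describes.

A simple example conveys the main idea. An interrupter near the encoder holds a random line $S_1$ over a large finite field. The decoder hears the value $S_1(z)$ at a point $z$ of the encoder's choice. The points have two colors, and a fair bit $S_2$ dictates the color that must be used. The encoder's own signal gets through only rarely, and it is useless unless the decoder can cancel $S_1(z)$.

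Helper 1 knows neither the color nor the rare good moments. If it describes one value of the line, then half of the time the decoder hears an unrelated value, so binning saves little. Suppose instead that it sends the single line $\sum_{j=1}^{\ell}S_{1,j}(\zeta+j)$, in the variable $\zeta$, for $\ell$ channel uses. The encoder learns the $\ell$ colors from Helper 2 and finds a shift $\tau$ such that the points $\tau+1,\dots,\tau+\ell$ have exactly these colors. The value of the helper's line at $\tau$ is then the sum of the $\ell$ interference symbols. From this sum, the decoder can recover any one symbol that it did not hear cleanly.

### A. Channel capacity with state information

The scheme of [1] combines Wyner-Ziv descriptions [2] with Gelfand-Pinsker coding [3]. Without Helper 2, it is optimal by Steinberg's theorem [4]. Without Helper 1, and when $R_2'\ge H(S_2|S_1)$, it is optimal by the result of Cover and Chiang [5]. No converse is given in [1] for two helpers. We show that with both helpers the scheme can lose essentially the whole rate, even when $R_2'\ge H(S_2|S_1)$.

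Our construction borrows several ideas. Zamir [6], using a bound of Shany and Zamir [7], showed that fading interference over a finite field limits the Gelfand-Pinsker capacity to one bit. Yao and Jafar [8] use such a channel too, and our Lemma 2 is a variant of this phenomenon. The advantage of sending sums goes back to Körner and Marton [9], and Philosof and Zamir [10] used it against the known single-letter region of the dirty multiple access channel. Choosing what each node reveals so that a stored parity becomes useful is the principle of repair by interference alignment, due to Wu and Dimakis [11]. Cadambe and Jafar [12] showed that alignment can make parallel channels inseparable. What we add is a coloring that permits alignment over a long block, together with a proof that short blocks cannot exploit it.

### B. Rate-distortion with side information

The source coding problems with one helper are solved in [1], one of them through Kaspi's theorem on two-way source coding [13]. Permuter, Steinberg and Weissman [14] added a common helper to Kaspi's problem. Wang, Lim and Gastpar [15] solved a caching problem in which, in our terms, the encoder knows the DSI and the decoder computes a function losslessly. We solve the problem with two helpers. The converse uses the device, familiar from [13], of conditioning on the past of one sequence and the future of the other.

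### C. Organization of the paper and main contributions

Our contributions are:

1. channels on which the lower bound of [1], and its extension to any prescribed block length, is near zero while the capacity is near $R_1'$;
2. a single-letter upper bound on the capacity of every channel, which these channels nearly attain;
3. the rate-distortion region with two helpers.

We do not determine the capacity of a general channel.

Section II defines the problems, Section III states the main results, Section IV gives two examples and Section V lists open problems. The proofs are in Appendices A through E.

## II. Problem Setting and Definitions

**Notations.** All alphabets are finite and logarithms are to base 2. We write $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$ and $V=(V_0,V_1,V_2)$. The variable $V_0$ is a time-sharing variable. In both problems, Helper $j$ sends an index $T_j$, which is a function of $S_j^n$ with at most $2^{nR_j'}$ values.

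### A. Definitions and problem formulation - channel coding

The states are i.i.d. $\sim p(s_1,s_2)$ and the channel $p(y|x,s_1,s_2)$ is memoryless.

**Definition 1.** The message $W$ is uniform on $2^{nR}$ values and independent of the states. The encoder sends $X^n=f(W,S_1^n,T_2)$ and the decoder outputs $\hat W=g(Y^n,S_2^n,T_1)$. The *capacity* $C_{12}(R_1',R_2')$ is the supremum of the rates $R$ for which a sequence of such codes has $\Pr\{\hat W\ne W\}\to0$.

We call a PMF *admissible* if it has the form
$$p(s_1,s_2)\,p(v_0)\,p(v_1|s_1,v_0)\,p(v_2|s_2,v_0)\,p(u,x|s_1,v)\,p(y|x,s_1,s_2).$$

**Definition 2.** Let $C_{12}^{(1)}(R_1',R_2')$ be the supremum of
$$I(U;Y,S_2|V)-I(U;S_1|V)\tag{1}$$
over the admissible PMFs that satisfy
$$R_1'\ge I(V_1;S_1|V_0)-I(V_1;Y,S_2,V_2|V_0),\qquad R_2'\ge I(V_2;S_2|V_0)-I(V_2;S_1|V_0).\tag{2}$$
Let $C_{12}^{lb}$ be the same supremum with $V_0$ constant. Let $C_{12}^{(k)}(R_1',R_2')$ be $1/k$ times the value of $C_{12}^{(1)}(kR_1',kR_2')$ for the channel whose letters are blocks of $k$ original letters.

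Fact 1 of [1] states that $C_{12}\ge C_{12}^{lb}$. Clearly, $C_{12}^{(k)}\ge C_{12}^{lb}$ for every $k$.

### B. Definitions and problem formulation - source coding

The triples $(X_i,S_{1,i},S_{2,i})$ are i.i.d., and $d(x,\hat x)$ is a bounded distortion measure.

**Definition 3.** The encoder sends an index $T=f(X^n,S_1^n,T_2)$ with at most $2^{nR}$ values, and the decoder outputs $\hat X^n=g(T,S_2^n,T_1)$. The *rate-distortion region* is the closure of the set of quadruples $(R,R_1',R_2',D)$ for which some code has $\frac1n\sum_i\mathbb E\,d(X_i,\hat X_i)\le D$.

Consider PMFs of the form
$$p(x,s_1,s_2)\,p(v_0)\,p(v_1|s_1,v_0)\,p(v_2|s_2,v_0)\,p(u|x,s_1,v)\,p(\hat x|u,s_2,v)\tag{3}$$
and the conditions
$$\begin{aligned}R&\ge I(U;X,S_1|S_2,V),& R_1'&\ge I(V_1;S_1|S_2,V_0),\\ D&\ge\mathbb E\,d(X,\hat X),& R_2'&\ge I(V_2;S_2|X,S_1,V_0).\end{aligned}\tag{4}$$
Fact 2 of [1] states that a quadruple is in the region if it satisfies (4) for a PMF (3) with $V_0$ constant. There, the three rates are written as differences of mutual informations, which equal the terms in (4) by the Markov chains in (3).

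## III. Main Results

### A. Channel coding with side information

We begin with a limit on any improvement. Let
$$C_0=\sup_{p(u,x|s_1,s_2)}I(U;Y|S_2)-I(U;S_1|S_2).$$

**Theorem 1** (Upper bound). For every channel, $C_{12}\le C_{12}^{ub}\le C_0+R_1'$, where
$$C_{12}^{ub}=\sup\ I(U,V;Y|S_2)-I(U;S_1|V,S_2)\tag{5}$$
and the supremum is over the admissible PMFs with $R_1'\ge I(V_1;S_1|S_2,V_0)$ and $R_2'\ge I(V_2;S_2|S_1,V_0)$. If $R_2'\ge H(S_2|S_1)$, then also
$$C_{12}\le C_{12}^{lb}+R_1'.\tag{6}$$

Appendix B contains the proof. We now define channels that show that (6) cannot be improved.

**Definition 4** (The colored interference channel). Fix integers $m\ge2$ and $\ell\ge1$, numbers $\delta\in(0,1)$ and $\theta\in(0,1]$, and a prime $q>N:=\ell m^\ell$.

- *Colors.* Write the $m^\ell$ words of $\mathbb Z_m^\ell$ one after another, and let $\chi(z)$ be the $z$-th symbol of the result. We call $\chi(z)$ the color of the point $z\in\{1,\dots,N\}\subset\mathbb F_q$. Each color has $N/m$ points.
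- *Projections.* Let $\mathcal P$ be the space of polynomials in $\zeta$ over $\mathbb F_q$ of degree at most $m-1$. For $s\in\mathcal P$ and $z\in\mathbb F_q$, let $\Phi_z(s)$ be the vector of coefficients of $1,\zeta,\dots,\zeta^{m-2}$ in $s(z+\zeta)$. We identify $\mathbb F_q^{m-1}$, linearly over $\mathbb F_q$, with the field $\mathbb K$ of $q^{m-1}$ elements.
- *States.* With probability $1-\theta$ the letter is *idle*, and $S_1=S_2=*$. Otherwise it is *active*, and $S_1$ and $S_2$ are independent and uniform on $\mathcal P$ and $\mathbb Z_m$.
- *Gain.* The gain $G$ is drawn by the channel, independently of the states and the input. It is $0$ with probability $1-\delta$, and otherwise uniform on $\mathbb K\setminus\{0\}$.
- *Input and output.* The input is $X=(P,\tilde X)\in\{1,\dots,N/m\}\times\mathbb K$ and the output is $Y=(G,\tilde Y)$. In an active letter, $Z$ is the $P$-th point of color $S_2$, and
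$$K=\Phi_Z(S_1),\qquad \tilde Y=K+G\tilde X.$$
In an idle letter, $Z=K=\tilde Y=0$.

For this channel, $H(S_2|S_1)=\theta\log m$. Put
$$\kappa=m\log N+2,\qquad\gamma=(\delta\ell)^{-1/3}.$$
Neither constant depends on $q$ or $\theta$.

**Theorem 2** (Bounds for the colored interference channel).

(i) For all $R_1',R_2'\ge0$ and all $k\ge1$,
$$C_{12}^{(k)}\le k(m-1)\delta\,(R_1'+\theta\kappa)+\theta\kappa.$$

(ii) For all $R_1',R_2'\ge0$,
$$C_{12}\le C_{12}^{ub}\le\Big(1-\frac1m\Big)R_1'+\theta\kappa.$$

(iii) If $R_1'\le\delta m\log q\cdot\min\{\theta,\,R_2'/\log m\}$, then
$$C_{12}\ge(1-3\gamma)\Big(1-\frac1m\Big)R_1'.$$

**Corollary 1** (The largest possible gap). For all $R_1',R_2',\eta>0$ and every $k\ge1$, there is a channel with $H(S_2|S_1)\le R_2'$ for which
$$C_{12}^{lb}\le C_{12}^{(k)}\le\eta\qquad\text{and}\qquad C_{12}\ge R_1'-\eta.$$
Hence, over the channels with $H(S_2|S_1)\le R_2'$, the supremum of $C_{12}-C_{12}^{lb}$ is exactly $R_1'$, and the ratio $C_{12}/C_{12}^{lb}$ is unbounded.

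Appendix C contains the proofs.

*Remark:* The channel in Corollary 1 depends on $k$, and its alphabets grow as $\eta\to0$. Part (i) holds for every $R_2'$, so the loss does not come from compressing the DSI.

### B. Source coding with side information

**Theorem 3** (The rate-distortion region). A quadruple $(R,R_1',R_2',D)$ is in the rate-distortion region if and only if it satisfies (4) for some PMF (3). It suffices to take
$$|\mathcal V_0|\le5,\qquad|\mathcal V_j|\le|\mathcal S_j|+3\ \ (j=1,2),\qquad|\mathcal U|\le|\mathcal X||\mathcal S_1|+2.$$

Thus, the region is the convex hull of the one achieved in [1]. Appendix D contains the proof.

### C. Duality

The expressions in Facts 1 and 2 of [1] mirror each other, and one lemma (Appendix A) underlies both of our converses. For sources, it gives the achievable expression. For channels, it gives (5), whose objective exceeds (1) by $I(V;Y|S_2)$. Corollary 1 shows that the mismatch between the channel bounds is real: the capacity can lie near the upper bound and far above the lower one. The duality of [1] therefore does not extend to the optimal rates with two helpers.

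## IV. Examples

**Example 1** (*Channel coding with one bit of DSI*). Take $m=2$ and $\theta=1$. Then $S_1$ is a random line, $K=S_1(Z)$, and $S_2$ is a fair bit independent of $S_1$. This is the channel of the introduction. Let $R_2'=1$ and $R_1'=2\delta\log q$. As $q\to\infty$ with $\delta$ and $\ell$ fixed, Theorem 2 gives
$$\frac{1-3\gamma}{2}\le\frac{C_{12}}{R_1'}\le\frac12+o(1),\qquad\frac{C_{12}^{(k)}}{R_1'}\le k\delta+o(1).$$
For small $\delta$ and large $\delta\ell$, each bit of Helper 1 is worth about half a message bit, while the bound of [1] extracts almost nothing from it.

For explicit parameters, take an integer $h\ge2$, $\delta=1/h$, $\ell=216h$ and a prime $q$ with $\log q\ge h^2\kappa/2$. Then $\gamma=1/6$ and $\kappa\le R_1'/h$, so
$$C_{12}\ge R_1'/4,\qquad C_{12}^{(k)}\le3kR_1'/h.$$
The ratio is at least $h/(12k)$, and $\log q=O(h^3)$ suffices.

**Example 2** (*Source coding needs time sharing*). Let $M\ge2^{20}$ be an integer and let $[M]=\{1,\dots,M\}$. Let $S_1\in[M]$, $J\in[M]$, $\Lambda\in[M]^M$ and $B\in\{0,1\}^M$ be independent and uniform. Put
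$$X=(S_1,\Lambda,B),\qquad S_2=(J,\Lambda_J).$$
A reconstruction is an element of $[M]$ or of $[M]\times[M]\times\{0,1\}$. Its distortion is $0$ if it equals $S_1$, or equals $(j,\Lambda_j,B_j)$ for some $j$, and is $1$ otherwise.

Let $D=0$ and $R_1'=R_2'=\frac12\log M$. On half of the letters, Helper 1 sends $S_1$. On the other half, Helper 2 sends $J$ and the encoder sends $B_J$. Hence $R=1/2$ is achievable. In contrast, Appendix E shows that (4) with $V_0$ constant forces
$$R\ge\frac{\log M}{150}.\tag{7}$$
Without a common schedule, the two helpers leave a constant fraction of the letters uncovered.

## V. Open Problems

The capacity of a general channel with two helpers remains unknown. We also leave a quantitative question. Suppose that $R_2'\ge H(S_2|S_1)$ and $|\mathcal S_2|=m$. By Theorems 1 and 2, the supremum of $(C_{12}-C_{12}^{lb})/R_1'$ over channels and rates lies between $1-1/m$ and $1$. We do not know its value for a fixed $m\ge2$.

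## Appendix A: A Lemma for Both Converses

Let $A=S_1$ in the channel problem and $A=(X,S_1)$ in the source problem. Define
$$V_{0,i}=(A_{i+1}^n,S_2^{i-1}),\qquad\bar V_i=(V_{0,i},T_1,T_2).$$

**Lemma 1.** Let $\Theta_i$ be a function of $(A^n,T_2,S_2^{i-1})$ and of randomness independent of $(A^n,S_2^n)$. Then the PMF of $(\bar V_i,A_i,S_{2,i}^n,\Theta_i)$ factors as
$$p(v_{0,i})\,p(a_i,s_{2,i})\,p(t_1|s_{1,i},v_{0,i})\,p(t_2,s_{2,i+1}^n|s_{2,i},v_{0,i})\,p(\vartheta_i|a_i,\bar v_i).\tag{8}$$
In particular, $S_{2,i+1}^n$ is independent of $(A_i,\Theta_i)$ given $(\bar V_i,S_{2,i})$. Moreover,
$$\sum_iI(T_1;S_{1,i}|S_{2,i},V_{0,i})\le nR_1',\qquad\sum_iI(T_2;S_{2,i}|A_i,V_{0,i})\le nR_2'.\tag{9}$$

*Proof.* The pair $(A_i,S_{2,i})$ is independent of $V_{0,i}$. Given $V_{0,i}$, the three blocks $A^{i-1}$, $(A_i,S_{2,i})$ and $S_{2,i+1}^n$ are independent. For a fixed value of $V_{0,i}$:

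- $T_1$ is a function of $(A^{i-1},S_{1,i})$;
- $T_2$ is a function of $(S_{2,i},S_{2,i+1}^n)$;
- $\Theta_i$ is a function of $(A^{i-1},A_i,T_2)$ and the independent randomness.

Summing over $A^{i-1}$ and that randomness gives a kernel $p(t_1,\vartheta_i|a_i,t_2,v_{0,i})$ whose $t_1$-marginal depends only on $(s_{1,i},v_{0,i})$. This is (8).

Next,
$$nR_1'\ge I(T_1;A^n|S_2^n)=\sum_iI(T_1;A_i|V_{0,i},S_{2,i},S_{2,i+1}^n).$$
By (8), we may drop $S_{2,i+1}^n$ and replace $A_i$ by $S_{1,i}$. Similarly,
$$nR_2'\ge I(T_2;S_2^n|A^n)=\sum_iI(T_2;S_{2,i}|V_{0,i},A_i,A^{i-1}).$$
Here we may drop $A^{i-1}$, which is independent of $(T_2,A_i,S_{2,i})$ given $V_{0,i}$. ∎

In both converses, we finally draw a uniform index $i$, independent of everything else, and set $V_0=(i,V_{0,i})$, $V_1=T_1$ and $V_2=T_2$. Then (9) gives the constraints on the two helper rates.

## Appendix B: Proof of Theorem 1

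By Fano's inequality and the independence of $W$ and $(S_1^n,S_2^n)$,
$$n(R-\epsilon_n)\le I(W;Y^n|S_2^n,T_1)\le I(W,T_1;Y^n|S_2^n),$$
where $\epsilon_n\to0$. The Csiszár sum identity, conditioned on $S_2^n$, gives
$$\begin{aligned}&I(W,T_1;Y^n|S_2^n)-I(W,T_1;S_1^n|S_2^n)\\&\quad=\sum_i\Big[I(W,T_1,S_{1,i+1}^n;Y_i|Y^{i-1},S_2^n)-I(W,T_1,Y^{i-1};S_{1,i}|S_{1,i+1}^n,S_2^n)\Big].\end{aligned}$$
Also, $I(W,T_1;S_1^n|S_2^n)=\sum_iI(T_1;S_{1,i}|S_{1,i+1}^n,S_2^n)$. Add the last two identities and put $U_i=(W,Y^{i-1})$. We obtain
$$\begin{aligned}n(R-\epsilon_n)&\stackrel{(a)}{\le}\sum_i\Big[H(Y_i|S_{2,i})-H(Y_i|U_i,T_1,S_{1,i+1}^n,S_2^n)-I(U_i;S_{1,i}|T_1,S_{1,i+1}^n,S_2^n)\Big]\\&\stackrel{(b)}{=}\sum_i\Big[H(Y_i|S_{2,i})-H(Y_i|U_i,\bar V_i,S_{2,i})-I(U_i;S_{1,i}|\bar V_i,S_{2,i})\Big].\end{aligned}$$
Step (a) holds because conditioning reduces entropy. Step (b) follows from Lemma 1 with $\Theta_i=(U_i,X_i)$, since $Y_i$ is generated from $(X_i,S_{1,i},S_{2,i})$ with fresh noise.

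Now draw $i$ uniformly. The resulting PMF is admissible by (8), and the average of $H(Y_i|S_{2,i})$ is at most $H(Y|S_2)$. Hence $R-\epsilon_n\le C_{12}^{ub}$.

For an admissible PMF,
$$I(U,V;S_1|S_2)=I(V_1;S_1|S_2,V_0)+I(U;S_1|V,S_2).$$
Using $(U,V)$ as the auxiliary variable in $C_0$ therefore gives $C_{12}^{ub}\le C_0+R_1'$. Finally, if $R_2'\ge H(S_2|S_1)$, then $V_2=S_2$ with constant $V_0$ and $V_1$ satisfies (2). Thus $C_{12}^{lb}\ge C_0$, which proves (6). ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

Throughout, $L=\log|\mathbb K|=(m-1)\log q$.

### A. Achievability: part (iii)

We may assume that $\gamma<1/3$ and $R_1'>0$. Put
$$t=\lfloor(1+\gamma)\delta\ell\rfloor+1,\qquad\lambda=\frac{R_1'}{(1+2\gamma)\,\delta m\log q}.$$
Since $\gamma\delta\ell\ge1$, we have $t\le(1+2\gamma)\delta\ell$. By assumption, $\lambda<\theta$ and $\lambda\log m\le R_2'$.

All four terminals know which letters are active. They split the first $\ell\lfloor\lambda n/\ell\rfloor$ active letters into groups of $\ell$. With probability tending to one, there are enough active letters. We describe one group, with its letters numbered $1,\dots,\ell$.

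*Helpers.* Helper 2 sends $S_{2,1},\dots,S_{2,\ell}$. Helper 1 sends the $t$ polynomials
$$\Pi_r(\zeta)=\sum_{j=1}^{\ell}j^r\,S_{1,j}(\zeta+j),\qquad r=0,\dots,t-1.$$
The two rates are at most $\lambda\log m\le R_2'$ and $\lambda tm\log q/\ell\le R_1'$.

*Encoding.* By the construction of $\chi$, there is a smallest $\tau\in\{0,\dots,N-\ell\}$ with $\chi(\tau+j)=S_{2,j}$ for all $j$. The encoder chooses $P_j$ so that $Z_j=\tau+j$.

*Decoding.* The decoder finds $\tau$ from the DSI and computes
$$\Phi_\tau(\Pi_r)=\sum_jj^r\,\Phi_{\tau+j}(S_{1,j})=\sum_jj^rK_j,\qquad r=0,\dots,t-1.$$
Let $F=\{j:G_j\ne0\}$. For $j\notin F$, it observes $K_j=\tilde Y_j$. If $|F|\le t$, the remaining $K_j$ are determined by a Vandermonde system, because $1,\dots,\ell$ are distinct in $\mathbb F_q$. The decoder then recovers $\tilde X_j=(\tilde Y_j-K_j)/G_j$ for every $j\in F$.

*Analysis.* The groups form a memoryless channel with input $\tilde X^\ell$. Its output is $F$ and, when $|F|\le t$, the symbols $(\tilde X_j)_{j\in F}$. With a uniform input, its mutual information is
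$$L\,\mathbb E\big[|F|\,\mathbf 1\{|F|\le t\}\big]=L\delta\ell\,\Pr\{\mathrm{Bin}(\ell-1,\delta)<t\}\ge(1-\gamma)L\delta\ell.$$
The last step is Chebyshev's inequality, with $1/(\gamma^2\delta\ell)=\gamma$. The channel coding theorem now gives
$$C_{12}\ge\lambda(1-\gamma)\delta L=\frac{1-\gamma}{1+2\gamma}\Big(1-\frac1m\Big)R_1'\ge(1-3\gamma)\Big(1-\frac1m\Big)R_1'.\qquad∎$$

### B. Two entropy inequalities

The first inequality is proved by the collision argument of the leftover hash lemma [16].

**Lemma 2.** Let $(K,\tilde X)$ have any PMF on $\mathbb K^2$, and let $G$ be independent of it and uniform on $\mathbb K\setminus\{0\}$. Then $H(K+G\tilde X|G)\ge H(K)-2$.

*Proof.* Let $\pi_g$ be the PMF of $K+g\tilde X$. For distinct pairs $(a,b)$ and $(a',b')$, at most one $g$ satisfies $a+gb=a'+gb'$. Hence, for fixed $(a,b)$,
$$\mathbb E\,\pi_G(a+Gb)\le p_K(a)+\frac1{|\mathbb K|-1}.$$
Applying Jensen's inequality first over $G$ and then over $K$,
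$$\begin{aligned}H(K+G\tilde X|G)&\ge H(K)-\mathbb E\log\Big(1+\frac{1}{(|\mathbb K|-1)p_K(K)}\Big)\\&\ge H(K)-\log\Big(1+\frac{|\mathbb K|}{|\mathbb K|-1}\Big)\ge H(K)-2.\qquad∎\end{aligned}$$

Now fix an admissible PMF for a block of $k$ letters, with $V_0$ constant. Bold letters denote blocks. Put
$$\Sigma=(\mathbf S_2,V_2),\qquad\iota=I(V_1;\mathbf S_1|\Sigma),\qquad F=\{j:G_j\ne0\}.$$
The gains are independent of the states, the auxiliary variables and the input.

**Lemma 3.** We have
$$I(U;\mathbf K|V_1,\Sigma)\le I(U;\mathbf S_1|V_1,\Sigma)+k\theta\log N,\tag{10}$$
and, for every set $f\subseteq\{1,\dots,k\}$,
$$k\theta L-H(\tilde{\mathbf Y}|U,V_1,\Sigma,\mathbf G,F=f)\le I(U;\mathbf S_1|V_1,\Sigma)+\Big(1-\frac1m\Big)\iota+k\theta\kappa.\tag{11}$$

*Proof.* The block $\mathbf K$ is a function of $(\mathbf S_1,\mathbf Z)$, and $H(\mathbf Z|\Sigma)\le k\theta\log N$. This proves (10). We prove (11) in two steps.

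*Step 1: removing the gains.* Condition on $F=f$, and replace $K_j$ by $\tilde Y_j$ for $j=1,\dots,k$ in turn. The $j$-th replacement changes the entropy of the block, given $(U,V_1,\Sigma,\mathbf G)$, by
$$H(\tilde Y_j|\Omega_j,G_j)-H(K_j|\Omega_j),\qquad\Omega_j=\big(U,V_1,\Sigma,\tilde Y^{j-1},K_{j+1}^k,(G_i)_{i\ne j}\big).$$
Here $G_j$ is independent of $(\Omega_j,K_j,\tilde X_j)$. Fix a value of $\Omega_j$, which tells whether letter $j$ is active. The change is zero if the letter is idle or $j\notin f$. Otherwise it is at least $-2$, by Lemma 2. Therefore,
$$H(\tilde{\mathbf Y}|U,V_1,\Sigma,\mathbf G,F=f)\ge H(\mathbf K|U,V_1,\Sigma)-2k\theta.\tag{12}$$

*Step 2: one description cannot suit all colors.* We claim that
$$H(\mathbf K|V_1,\Sigma)\ge k\theta L-\Big(1-\frac1m\Big)\iota-k\theta(m-1)\log N.\tag{13}$$
The set of active letters is a function of $\Sigma$. Fix this set, let $\alpha$ be its size, and let all quantities below be conditioned on it. Then $(\mathbf S_1,V_1)$ is independent of $\Sigma$. Write $\iota'=I(V_1;\mathbf S_1)$. On averaging over the set, $\iota'$ becomes $\iota$ and $\alpha$ becomes $k\theta$.

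We run the scheme $m$ times with the same $(\mathbf S_1,V_1)$. In run $c\in\mathbb Z_m$, add $c$ to every active entry of $\mathbf S_2$. Then draw $V_2$ and the input from their given conditional PMFs, using fresh randomness. This produces $\Sigma^{(c)}$, $\mathbf Z^{(c)}$ and $\mathbf K^{(c)}$.

The active entries of $\mathbf S_2$ are i.i.d. and uniform, so every run has the original distribution. Also, the family $(\Sigma^{(c)})_c$ is independent of $(\mathbf S_1,V_1)$. Hence, for $\Omega=\big(V_1,(\Sigma^{(c)},\mathbf Z^{(c)})_c\big)$,
$$H(\mathbf S_1|\Omega)\ge\alpha m\log q-\iota'-\alpha m\log N.\tag{14}$$

Fix a value of $\Omega$ and an active letter $j$. The $m$ points $Z_j^{(c)}$ have different colors, so they are distinct. The polynomials $(\zeta-Z_j^{(c)})^{m-1}$ then form a basis of $\mathcal P$. Indeed, their coefficient matrix is a Vandermonde matrix with columns scaled by the numbers $\binom{m-1}{r}$, which are nonzero modulo $q$. Write
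$$S_{1,j}=\sum_c\xi_{j,c}\,(\zeta-Z_j^{(c)})^{m-1},$$
and let $\boldsymbol\xi_c$ collect $\xi_{j,c}$ over the active letters.

The kernel of $\Phi_z$ is spanned by $(\zeta-z)^{m-1}$. Thus, given $\Omega$, the block $\mathbf K^{(c)}$ is in one-to-one correspondence with $(\boldsymbol\xi_{c'})_{c'\ne c}$. Han's inequality [17] states that the entropies of the $m$ subfamilies that omit one of $m$ random variables sum to at least $m-1$ times the joint entropy. Therefore,
$$m\,H(\mathbf K|V_1,\Sigma)\ge\sum_cH(\mathbf K^{(c)}|\Omega)\ge(m-1)H(\mathbf S_1|\Omega).$$
Substituting (14), dividing by $m$ and averaging over the active set proves (13).

Finally, $H(\mathbf K|U,V_1,\Sigma)=H(\mathbf K|V_1,\Sigma)-I(U;\mathbf K|V_1,\Sigma)$. Combining (10), (12) and (13) gives (11). ∎

### C. The lower bound of [1] is small: part (i)

Fix a value of $V_0$. Let $\rho$ be the right side of the first constraint in (2), and let $\psi$ be the objective (1), both for the $k$-letter channel and this value. The Markov chains $V_1-\mathbf S_1-\Sigma$ and $U-(\mathbf S_1,V_1,V_2)-\mathbf S_2$ give
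$$\rho=\iota-I(V_1;\mathbf Y|\Sigma),\qquad\psi=I(U;\mathbf Y|V_1,\Sigma)-I(U;\mathbf S_1|V_1,\Sigma).$$

The PMF remains admissible when $U$ is replaced by a constant. Apply (11) to that PMF and average over $f$. Since $H(\tilde{\mathbf Y}|\Sigma,\mathbf G)\le k\theta L$,
$$I(V_1;\mathbf Y|\Sigma)\le k\theta L-H(\tilde{\mathbf Y}|V_1,\Sigma,\mathbf G)\le\Big(1-\frac1m\Big)\iota+k\theta\kappa.$$
So binning reduces the cost of $V_1$ by a factor of at most about $m$:
$$\iota\le m(\rho+k\theta\kappa).\tag{15}$$

Next, $\psi=\sum_f\Pr\{F=f\}\,\psi_f$, where
$$\psi_f=I(U;\tilde{\mathbf Y}|V_1,\Sigma,\mathbf G,F=f)-I(U;\mathbf S_1|V_1,\Sigma).$$
If $f$ is empty, then $\tilde{\mathbf Y}=\mathbf K$, and (10) gives $\psi_f\le k\theta\kappa$. For every other $f$, (11) gives $\psi_f\le(1-1/m)\iota+k\theta\kappa$. Since $\Pr\{F\ne\emptyset\}\le k\delta$, (15) yields
$$\psi\le k\delta\Big(1-\frac1m\Big)\iota+k\theta\kappa\le k(m-1)\delta\,(\rho+k\theta\kappa)+k\theta\kappa.$$
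This bound is affine and increasing in $\rho$, and the average of $\rho$ over $V_0$ is at most $kR_1'$. Averaging and dividing by $k$ proves (i). ∎

### D. Converse: part (ii)

Take $k=1$. For every admissible PMF,
$$I(U,V;Y|S_2)\le\theta L-H(\tilde Y|U,V,S_2,G).$$
Average (11) over $f$ and $V_0$. The average of $\iota$ is $I(V_1;S_1|S_2,V_0)\le R_1'$. Hence the objective in (5) is at most $(1-1/m)R_1'+\theta\kappa$, and Theorem 1 completes the proof. ∎

### E. Proof of Corollary 1

Choose the parameters in the following order.

1. Choose $m\ge2$ with $R_1'/m\le\eta/2$.
2. Choose $\delta\in(0,1)$ with $k(m-1)\delta\le\min\{1,\eta/(2R_1')\}$.
3. Choose $\ell$ with $3\gamma R_1'\le\eta/2$. This fixes $N$ and $\kappa$.
4. Choose $\theta\in(0,1]$ with $2\theta\kappa\le\eta/2$ and $\theta\log m\le R_2'$.
5. Choose a prime $q>N$ with $R_1'\le\theta\delta m\log q$.

Then $H(S_2|S_1)\le R_2'$. Part (i) gives $C_{12}^{(k)}\le\eta$, and part (iii) gives $C_{12}\ge R_1'-\eta$. The last assertion of the corollary follows from these bounds and (6). ∎

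## Appendix D: Proof of Theorem 3

**Achievability.** Apply Fact 2 of [1] for each value of $V_0$, and time-share.

**Converse.** Fix a code, and apply Lemma 1 with $A=(X,S_1)$ and $\Theta_i=T$. Then
$$nR\ge I(T;A^n|S_2^n,T_1)=\sum_iI(T;A_i|A_{i+1}^n,S_2^n,T_1)\stackrel{(a)}{=}\sum_iI(T;A_i|\bar V_i,S_{2,i}).$$
Step (a) holds because $T_2$ is a function of $S_2^n$, and because $S_{2,i+1}^n$ is independent of $(A_i,T)$ given $(\bar V_i,S_{2,i})$.

The reconstruction $\hat X_i$ is a function of $(T,\bar V_i,S_{2,i},S_{2,i+1}^n)$. The same independence therefore gives the Markov chain $A_i-(T,\bar V_i,S_{2,i})-\hat X_i$. Put $U=T$ and draw $i$ uniformly. By (8), the resulting PMF has the form (3), and by (9) it satisfies (4).

**Cardinalities and closure.** Fix a value of $V_0$. Each of the first three reductions below reweights the values of one variable, keeps all PMFs conditioned on that variable, and uses Carathéodory's theorem.

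- For $V_1$, preserve $p(s_1)$, $H(S_1|S_2,V_1)$, $I(U;X,S_1|S_2,V_1,V_2)$ and the distortion. The term for $R_2'$ is unchanged. This needs $|\mathcal S_1|+3$ values.
- For $V_2$, preserve $p(s_2)$, $H(S_2|X,S_1,V_2)$ and the same last two quantities. The term for $R_1'$ is unchanged. This needs $|\mathcal S_2|+3$ values.
- For $U$, separately for each $(v_1,v_2)$, preserve the conditional PMF of $(X,S_1)$, the conditional entropy of $(X,S_1)$ given $(U,S_2)$, and the distortion. This needs $|\mathcal X||\mathcal S_1|+2$ values.

Five values of $V_0$ then preserve the four averages in (4). With these bounds the set of PMFs is compact, so the set of quadruples described by (3) and (4) is closed. ∎

## Appendix E: Proof of the Bound in Example 2

Fix a PMF (3) with constant $V_0$ that satisfies (4) with $D=0$. Put $\Gamma=(U,V_1,V_2,S_2)$. Since the distortion is zero, we may take $\hat X$ to be a function of $\Gamma$. Let $E_1$ be the event that $\hat X\in[M]$. Let $E_2$ be the event that $\hat X$ is a triple with index $J$, and $E_3$ the event that it is a triple with another index. Define
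$$F_1=\{p(S_1|V_1)\le M^{-1/4}\},\qquad F_2=\{p(J|V_2,\Lambda)\le M^{-1/4}\}.$$
These two events are independent, because $(S_1,V_1)$ is independent of $(J,\Lambda,V_2)$.

The helper constraints give $H(S_1|V_1)\ge\frac12\log M$ and $H(J|V_2,\Lambda)\ge\frac12\log M$. Given $V_1$, and outside $F_1$, the variable $S_1$ takes fewer than $M^{1/4}$ values. Hence
$$\tfrac12\log M\le1+\tfrac14\log M+\Pr(F_1)\log M,$$
so $\Pr(F_1)\ge1/5$. In the same way, $\Pr(F_2)\ge1/5$. We now bound the three events.

1. We have $R\ge I(U;S_1|V_1,V_2,S_2)=\mathbb E\,D(p_{S_1|\Gamma}\|p_{S_1|V_1})$. On $E_1$ the first PMF is a point mass, so the divergence is $-\log p(S_1|V_1)$. Thus $\Pr(E_1\cap F_1)\le4R/\log M$.

2. Put $\Omega=(V_1,V_2,\Lambda)$. Given $\Omega$, the index $J$ has PMF $p(j|V_2,\Lambda)$ and is independent of $(U,B)$, and $B$ is uniform. Let $\mathcal N$ be the set of indices $j$ for which the observed value of $(U,\Omega)$ determines $B_j$. Then
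$$R\ge I(U;B|\Omega,J)=I(U;B|\Omega)\ge\mathbb E|\mathcal N|.$$
On $E_2$ we have $J\in\mathcal N$. Thus $\Pr(E_2\cap F_2)\le M^{-1/4}\,\mathbb E|\mathcal N|\le R/\log M$.

3. On $E_3$, the value of $\Gamma$ determines a second entry of $\Lambda$ besides $\Lambda_J$. Thus
$$R\ge I(U;\Lambda|V_1,V_2,S_2)=(M-1)\log M-H(\Lambda|\Gamma)\ge\Pr(E_3)\log M.$$

Adding the three bounds gives $1/25\le\Pr(F_1\cap F_2)\le6R/\log M$, which is (7). ∎
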